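# What Can Be Learned by Comparing Action-Free Datasets: An Exact Characterization for Ex-BMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A video of an agent shows both the state that the agent controls and time-correlated noise that it does not. In the Exogenous Block MDP (Ex-BMDP) model, the two cannot in general be told apart without action labels. Recent work has shown that they can be when the videos come from agents whose policies differ at every latent state, but it has remained unknown which differences are necessary. We settle this question for Markov agents, under arbitrary stochastic latent dynamics and arbitrary exogenous noise. The latent state is learnable if and only if no part of it can be reclassified as noise and the latent process has no nontrivial automorphism. We introduce DUEL (Directional Unmasking of Exogenous Latents), an algorithm that takes no diversity or coverage parameters. For large encoder classes, its error matches the minimax error of each individual latent process up to a universal constant. As a consequence, two agents that disagree at a single state, and that share slightly randomized waiting times, suffice for learning from polynomially many videos. For deterministic dynamics, we also determine exactly where two generic agents must disagree.

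## 1 Introduction

In visual control tasks, much of each observation has nothing to do with the agent. An encoder that keeps only the controllable state can make later tasks much easier to learn, and video is a cheap source of data for training one. However, Misra et al. (2024) proved that video alone is not enough in the Ex-BMDP model of Efroni et al. (2022), where the noise is correlated over time.

Levine et al. (2025) observed that knowing *which agent* produced each video can overcome this obstacle. Their algorithm, CRAFT, is sample-efficient when the latent dynamics are deterministic, the start state is fixed, and two agents choose differently between every pair of successors of every state. They list these conditions as limitations. Rudolph et al. (2026) have since given another sufficient condition, at the population level, and shown that the idea works in practice. Neither work determines when comparing agents can succeed, or how much data a given set of agents requires.

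In this work, we answer both questions. There are two natural reasons for failure. First, part of the state may behave exactly like noise under all of the agents. Second, the latent process may have a symmetry, which the noise can apply at random without leaving a trace. **Our main result is that these are the only obstructions.** If either is present, no amount of video guarantees accuracy, even with only two candidate encoders. If neither is present, the error after $n$ videos is of order $(\ln|\Phi|+\ln n)/n$, where $\Phi$ is the encoder class, whatever the noise.

To show this, we propose **D**irectional **U**nmasking of **E**xogenous **L**atents, or **DUEL**. It compares encoders in pairs and asks which of the two outputs could be a noisy copy of the other. Its error is governed by a finite convex program that involves only the latent process, and we prove a matching lower bound for every latent process. We then analyze this program to show that far less diversity is needed than CRAFT assumes. Our results concern sample complexity; DUEL is not computationally efficient.

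## 2 Background

### 2.1 General Notation

We write $[S]=\{1,\dots,S\}$, and abbreviate a sequence $s_{1:H}$ by $s$. The Hellinger distance is given by $d^2(p,q)=\frac12\sum_\omega(\sqrt{p(\omega)}-\sqrt{q(\omega)})^2$. If $J$ is the law of a triple $(k,s,z)$, then $J^{\leftrightarrow}$ denotes the law of $(k,z,s)$.

### 2.2 Ex-BMDP Framework

An episode has $H\ge2$ steps. The controllable state $s_h$ lies in $[S]$, where $S\ge2$ is a known upper bound on the number of states. Its initial distribution and its action-dependent transition probabilities are arbitrary. The exogenous state $e_h$ follows an independent Markov chain on an arbitrary space.

The observation $x_h$ is drawn from an emission distribution that depends on $(s_h,e_h)$, and it determines both. The ground-truth encoder $\phi^*=(\phi^*_1,\dots,\phi^*_H)$ satisfies $\phi_h^*(x_h)=s_h$.

### 2.3 Action-Free, Offline Setting

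There are $K$ agents. The learner receives $n$ independent pairs $(k,x)$, where $k$ is uniform on $[K]$ and $x$ is a video of agent $k$. (Such a sample can be drawn from $K$ datasets of $n$ videos each.) We call the law $P$ of $(k,s)$ the **latent process**. We write $V_h$ for the set of states that have positive probability at step $h$, and call these states *visited*.

The error of an encoder at step $h$ is
$$\mathrm{err}_h(\phi)=\min_{\sigma}\Pr[\sigma(\phi_h(x_h))\ne s_h],$$
where $\sigma$ ranges over permutations of $[S]$.

### 2.4 Technical Assumptions and Learnability

We make two assumptions:

1. Each agent's action distribution depends only on $h$ and $s_h$.
2. The learner has a finite class $\Phi$ of encoder sequences, with values in $[S]$, that contains $\phi^*$.

Let $R_h(P,N,n)$ be the minimax value of $\mathbb E\,\mathrm{err}_h$ in the following game. An adversary chooses observation spaces and a class with $|\Phi|\le N$. A learner is then chosen; it may know $P$, and may output any map into $[S]$. Finally, the adversary chooses an exogenous chain and emissions for which $\phi^*\in\Phi$.

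We say that $P$ is **learnable** if $R_h(P,N,n)\to0$ as $n\to\infty$, for every $h$ and $N$. As in earlier work on Ex-BMDPs, the guarantee may not depend on the noise.

## 3 Method

We first motivate DUEL using a class with only two encoders.

### 3.1 Intuition: Two Candidate Encoders

A **framewise map** is a sequence $f=(f_1,\dots,f_H)$ of functions $[S]\to[S]$, acting by $f(s)=(f_1(s_1),\dots,f_H(s_H))$. A **filter** is a random framewise map $F$ that is independent of $(k,s)$. Its components may be arbitrarily correlated with one another. We write $P\otimes F$ for the law of $(k,s,F(s))$, and $FP$ for the law of $(k,F(s))$.

Once the noise is fixed, the output of any encoder at step $h$ depends only on $s_h$. Every encoder therefore outputs a filtered copy of the true trajectory (Lemma B.1).

Suppose that two candidates output $s$ and $z$. If the first is correct, then $z$ is a filtered copy of $s$. If the second is correct, then $s$ is a filtered copy of $z$. The learner must decide the direction. We accordingly define the **irreversibility** of a filter, and the largest error that a nearly reversible filter can cause:
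$$D(F)=d^2\big(P\otimes F,\ (P\otimes F)^{\leftrightarrow}\big),\qquad
\rho_h(t)=\max\big\{\Pr[F_h(s_h)\ne s_h]:D(F)\le t\big\}.$$
The second expression is a convex program over the law of $F$. It depends on $P$, but not on the noise, the emissions or $\Phi$.

The two obstructions can now be stated precisely.

**Symmetry.** An **automorphism** of $P$ is a framewise map $\sigma$ that permutes each $V_h$, fixes all other labels, and satisfies $\sigma P=P$. For example, let the state be a bit with a uniform initial value, which each agent flips at its own rate. Complementing the whole trajectory is an automorphism. The state then cannot be distinguished from its XOR with a fair noise bit that stays constant during the episode.

**Reducibility.** We call $P$ **reducible** if there are a framewise map $c$, non-injective on some $V_h$, and a filter $G$ such that $y=c(s)$ satisfies
$$c(G(y))=y\ \text{ almost surely},\qquad (k,G(y))\sim P.$$
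In this case $(k,y,s)$ has the same law as $(k,y,G(y))$. The videos could equally well have come from the smaller state $y$, with $G$ counted as noise. If all agents behave identically, for instance, we can take $c$ constant and let $G$ draw a fresh trajectory.

### 3.2 DUEL: High-Level Description of Method

A *hypothesis* is a pair $(\phi,Q)$, consisting of an encoder and a latent process from a finite grid. Testing a hypothesis appears to be expensive, because the outputs of two encoders can take $S^{2H}$ joint values and we have no model of the noise.

The way around this is that **a mixture of filters is a filter**. The claim that $z$ is a filtered copy of a $Q$-distributed trajectory therefore describes a convex set of distributions. The set stays convex when we add that $s_h$ is hard to decode from $z_h$. The cost of testing between two convex sets depends on their Hellinger distance and not on their dimension.

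DUEL has two stages; details are in Appendix A.

1. **Elimination.** Each hypothesis challenges every other. The challenger claims that its own output is the true state, and that the defender's output is a lossy filtered copy. The defender claims that the challenger's output is a filtered copy of its own. A defender that loses any test is eliminated.
2. **Removing noise.** A surviving encoder might retain noise in addition to the state. DUEL therefore returns the survivor whose output is easiest to predict from every other survivor.

The true hypothesis survives because its claim is always correct. If another hypothesis survives, then it is either accurate outright or nearly consistent with filters in both directions. Composing those two filters gives a nearly reversible filter for $P$, so $\rho_h$ bounds the survivor's error. Each test examines whole videos, and there is no recursion over timesteps.

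### 3.3 Guarantees

The following results are proved in Appendix B.

**Theorem 3.1 (Characterization).** *For every latent process $P$, the following are equivalent:*

1. *$P$ is learnable.*
2. *$P$ is not reducible, and its only automorphism is the identity.*
3. *There is a $\kappa>0$ such that $\rho_h(t)\le t/\kappa$ for all $h$ and $t$.*

*If these conditions fail, then $\liminf_n R_h(P,2,n)>0$ for some $h$.*

**Theorem 3.2 (Optimal error for every latent process).**

*(a) For some $L=O\big(\ln(|\Phi|/\delta)+KHS^2\ln(nSH)\big)$, with probability at least $1-\delta$, DUEL returns $\hat\phi$ satisfying*
$$\mathrm{err}_h(\hat\phi)\le 101\,\rho_h(L/n)\quad\text{for all }h.$$

*(b) If $N\ge2$ and $(\ln N)/n\le 1-\max_u\Pr[s_h=u]$, then*
$$R_h(P,N,n)\ge \frac{1}{5120}\,\rho_h\!\left(\frac{\ln N}{n}\right).$$

The condition in (b) only excludes sample sizes at which a constant encoder already has error below $(\ln N)/n$. Since $\rho_h$ is concave, whenever that condition holds and $\ln N\ge KHS^2\ln(nSH)$, we obtain
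$$R_h(P,N,n)=\Theta\big(\rho_h((\ln N)/n)\big),$$
with universal constants. DUEL attains this rate without knowing $P$, although the lower bound applies to learners that know it.

A reducible process can be reduced repeatedly until it is irreducible. We call the result a **minimal state**. It can always be learned up to its symmetries.

**Corollary 3.3 (No diversity assumption).** *Let $P$ be arbitrary, let $y=c(s)$ be a minimal state, and let $\Gamma$ be the automorphism group of $cP$. With probability at least $1-\delta$, a variant of DUEL that does not know $P$ returns an encoder $\psi$ such that, for some framewise map $g$,*
$$\Pr[g(\psi(x))\notin\Gamma y]\le C_P\,\frac{\ln(2n|\Phi|/\delta)}{n}.$$
*The constant $C_P$ depends only on $P,K,H,S$.*

## 4 Results on Policy Diversity

We now consider two agents, $A$ and $B$, and ask how much they must differ. As a first check, the population versions of CRAFT's assumptions, with separation $\alpha\le1$ and relative coverage $\eta$, imply $\rho_h(t)\le36Ht/(\alpha\eta)^2$ (Appendix B.6). Much weaker differences are also enough.

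### 4.1 One Disagreement Suffices

Consider time-homogeneous stochastic dynamics on $[S]$, with an arbitrary initial distribution and a "wait" action that leaves the state unchanged. Take two stationary base policies whose state transition distributions are **equal at every state except one**, denoted $v$. At $v$, let their total variation distance be $\alpha>0$. Suppose that the expected time to reach $v$ from any state is at most $T-1$.

These conditions alone allow symmetry. For example, the agents might start at $v$, walk symmetrically on a cycle, and differ only in how long they stay at $v$. We break such ties with a perturbation that is *the same for both agents*. Draw numbers $m_u$ independently and uniformly from $[1,1+\zeta]$, where $0<\zeta\le1$, and fix them. At state $u$, each agent waits with probability $1-1/m_u$, and otherwise follows its base policy.

**Theorem 4.1.** *Let $\beta\in(0,1)$ and $W=\lceil4T/\alpha\rceil\,\lceil\log_2(4TS^3/(\alpha\beta\zeta))\rceil$. With probability at least $1-\beta$ over $(m_u)$, the following holds. If $\Pr[k=A\mid s_i=v]\in[\eta,1-\eta]$ whenever $v\in V_i$, then*
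$$\rho_h(t)\le\left(\frac{48W^2S^3}{\eta\beta\zeta}\right)^2t\qquad\text{for all }h\le H-W+1.$$

Thus DUEL learns the entire state at these steps from polynomially many videos. Relative coverage is needed only at $v$. The reason is that each state is identified by the expected time until the two agents, started there together, would first part ways.

### 4.2 Where the Agents Must Disagree

We return to the setting of Levine et al. (2025), with deterministic dynamics and one start state. Let both agents give every action positive probability. The possible transitions form a layered graph, to which we add a sink after layer $H$.

A **pocket** consists of two vertices $u,v$ and a set $U$ of vertices in the layers strictly between them, such that:

- every edge entering $U$ from outside starts at $u$;
- every edge leaving $U$ ends at $v$;
- $U$ contains two vertices of the same layer.

Fix a set $Z$ of vertices, each with at least two outgoing edges. The agents may differ on $Z$ and must agree elsewhere. The free parameters are agent $A$'s transition probabilities at all vertices and agent $B$'s on $Z$.

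**Theorem 4.2.** *If $Z$ meets $U\cup\{u\}$ for every pocket, then $P$ is learnable for Lebesgue-almost every choice of parameters. Otherwise, $P$ is not learnable for any choice.*

In the two-state toy environment of Levine et al. (2025), the only pocket runs from the start to the sink. For generic policies, a disagreement at one state and one timestep therefore makes every state at every timestep learnable.

## 5 Related Works

**Learning from diverse agents.** Our setting, and the use of agent log-odds on transitions, come from Levine et al. (2025). Rudolph et al. (2026) predict the agent from pairs of frames. Under stationarity, coverage and a multi-step diversity condition, they prove that population minimizers retain the state; they give no sample bound. Schur (2026) uses demonstrator diversity to identify latent actions. These works give sufficient conditions, whereas ours are necessary and sufficient and come with matching rates.

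**Identifiability.** Levine et al. (2024) showed that a minimal controllable state need not be unique, even with action labels. Our XOR example is of the same kind as theirs and as the distractor of Levine et al. (2025). Ahuja et al. (2022) prove population-level identifiability up to equivariances of the latent mechanisms. Their mechanisms govern the entire latent vector, whereas here most of the observation follows unrestricted dynamics.

**Techniques.** Tests between convex sets are due to Le Cam (1986) and Birgé (1984). Hellinger moduli as descriptions of minimax risk go back to Donoho and Liu (1991), and our lower bound uses the method of Assouad (1983). Filters are formally the local hidden-variable models of Bell (1964). Lemma B.5 uses a minimum-rank argument familiar from graph cores (Hell and Nešetřil, 1992), and is similar in spirit to the decomposition of Koashi and Imoto (2002). Theorem 4.1 is a smoothed analysis in the sense of Spielman and Teng (2004). Pockets are a form of the single-entry, single-exit regions of flow graphs (Johnson et al., 1994).

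## 6 Discussion and Limitations

DUEL enumerates pairs of hypotheses and solves exponentially large convex programs. An efficient counterpart remains to be found.

Learnability does not by itself imply a polynomial sample bound, since $\kappa$ may be very small. Theorem 3.2(b) shows that the cost measured by $\rho_h$ is unavoidable. This optimality is over the worst encoder class of a given size, and particular classes may be easier.

We keep the assumptions that agents ignore the noise and that the noise has the same law in every dataset. We also assume independent videos from Markov agents. CRAFT permits history-dependent and non-i.i.d. data collection, so in that respect its setting is broader.

## A Algorithm

**The grid.** Let $\mathcal Q$ be the set of laws of $(k,s)$ in which $k$ is uniform, $s$ is Markov given $k$, and every initial distribution and transition row is proportional to a vector in $[nSH+1]^S$. Then $\ln|\mathcal Q|\le KHS^2\ln(nSH+1)$.

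**Losses.** DUEL uses a finite set $\mathcal L$ of losses $\ell:[S]^H\times[S]^H\to[0,1]$. Except in Corollary 3.3, these are $\ell_h(s',s)=\mathbf 1\{s'_h\ne s_h\}$ for $h\in[H]$. For a law $J$ of $(k,s,z)$, define the decoding error
$$\mathrm{dec}_\ell(J)=\min_{g\text{ framewise}}\mathbb E_J\,\ell(g(z),s).$$

**The two claims.** With $F$ ranging over all filters, let
$$\mathrm{Fwd}_\ell(Q,\epsilon)=\{Q\otimes F:\mathrm{dec}_\ell(Q\otimes F)\ge\epsilon\},\qquad
\mathrm{Bwd}(Q')=\{(Q'\otimes F)^{\leftrightarrow}\}.$$
Both sets are compact and convex, because $Q\otimes F$ is linear in the law of $F$, and $\mathrm{dec}_\ell$ is a minimum of finitely many linear functions.

**Algorithm 1: DUEL**

1. Set $L=\ln\big(8(H+|\mathcal L|)S^S|\Phi|^2|\mathcal Q|/\delta\big)$ and $t=L/n$.
2. For each $(Q,Q',\ell)$, let $\epsilon(Q,Q',\ell)$ be the least $\epsilon\in\{0,\frac1n,\frac2n,\dots\}$ for which $\mathrm{Fwd}_\ell(Q,\epsilon)$ is empty or has squared Hellinger distance at least $t$ from $\mathrm{Bwd}(Q')$. Construct the test of Lemma B.2 between these two sets. If the first is empty, the test always answers "backward."
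3. For all $(\phi,Q),(\psi,Q')\in\Phi\times\mathcal Q$ and $\ell\in\mathcal L$, apply the test for $(Q,Q',\ell)$ to the $n$ triples $(k,\phi(x),\psi(x))$. Eliminate $(\psi,Q')$ if the answer is "forward." Call $\psi$ a *survivor* if some $(\psi,Q')$ is never eliminated.
4. Define $e_h(\psi\mid\phi)=\min_{g:[S]\to[S]}\Pr[g(\phi_h(x_h))\ne\psi_h(x_h)]$, and let $\hat e_h$ be its empirical version. For each $h$, return $\hat\phi_h=\psi_h$, where $\psi$ is a survivor minimizing $\max_{\phi\text{ survivor}}\hat e_h(\psi\mid\phi)$. If there are no survivors, return any encoder.

## B Proofs

### B.1 Preliminary Note

**Lemma B.1.** *For every encoder $\psi$, there is a filter $F_\psi$ such that $(k,s,\psi(x))\sim P\otimes F_\psi$.*

*Proof.* Draw $e_{1:H}$. For each $h$ and $u\in V_h$, independently draw an observation $x_h^u$ from the emission distribution at $(u,e_h)$. Set $F_{\psi,h}(u)=\psi_h(x_h^u)$, with arbitrary values outside $V_h$. These draws are independent of $(k,s)$, and setting $x_h=x_h^{s_h}$ gives the correct joint law. ∎

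For a general loss, let $\rho_\ell(t)=\max\{\mathbb E\,\ell(F(s),s):D(F)\le t\}$. Since $d^2$ is jointly convex, $D$ is convex in the law of $F$. Thus $\rho_\ell$ is nonnegative, nondecreasing and concave.

Only triples with $z\ne s$ contribute to $D$, so $D(F)\le\Pr[F(s)\ne s]$. Consider the filter that cyclically shifts the labels at step $h$ with probability $\min(t,1)$. Together with concavity, it gives
$$\rho_\ell(at)\le a\rho_\ell(t)\quad(a\ge1),\qquad\rho_h(t)\ge\min(t,1).\tag{1}$$

Finally, replace each initial distribution or transition row $p$ of $P$ by the distribution $q_i\propto\lfloor nSHp_i\rfloor+1$. Then $p_i\le(1+\frac1{nH})q_i$. Each trajectory has $H$ such factors, so we obtain $Q^*\in\mathcal Q$ with
$$P\le e^{1/n}Q^*\text{ pointwise},\qquad \mathrm{TV}(P,Q^*)\le\tfrac1n,\qquad d^2(P,Q^*)\le\tfrac1{2n}.\tag{2}$$
The last two bounds follow from the first.

### B.2 Testing Lemmas

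**Lemma B.2** (Birgé, 1984; Le Cam, 1986, §16.4). *Let $\mathcal C_0,\mathcal C_1$ be compact convex sets of distributions on a finite set, with $d^2(p,q)\ge t$ for all $p\in\mathcal C_0$ and $q\in\mathcal C_1$. There is a possibly randomized test on $n$ i.i.d. samples whose error probability is at most $e^{-nt}$ under every member of either set.*

**Lemma B.3.** *If $d(P\otimes F,(Q'\otimes F')^{\leftrightarrow})\le r$ for some law $Q'$ and filter $F'$, then $\mathrm{dec}_\ell(P\otimes F)\le\rho_\ell(4r^2)$.*

*Proof.* Let $F''$ be an independent copy of $F'$. Apply the random transformation $(k,s,z)\mapsto(k,s,F''(z))$ to both laws. The first becomes $P\otimes G$, where $G=F''\circ F$. The second becomes the law $M$ of $(k,F'(z),F''(z))$ with $(k,z)\sim Q'$, which satisfies $M=M^{\leftrightarrow}$.

By data processing, $d(P\otimes G,M)\le r$. The triangle inequality then gives $D(G)\le4r^2$. Hence, under $P\otimes F$, we have $\mathbb E\,\ell(F''(z),s)\le\rho_\ell(4r^2)$. Since $F''$ is independent of $(s,z)$, one of its realizations is a decoder that achieves this bound. ∎

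**Lemma B.4.** *Except with probability $2e|\mathcal L||\Phi||\mathcal Q|e^{-L}$, the encoder $\phi^*$ survives, and every survivor $\psi$ satisfies*
$$\mathrm{dec}_\ell(P\otimes F_\psi)\le16\rho_\ell(t)+3t\qquad\text{for all }\ell\in\mathcal L.$$

*Proof.* By (2), replacing $Q^*$ with $P$ multiplies the probability of any event on $n$ samples by at most $e$. We use this twice.

First, when $(\phi,Q)$ challenges $(\phi^*,Q^*)$, the triples have law $(P\otimes F_\phi)^{\leftrightarrow}$. Since $(Q^*\otimes F_\phi)^{\leftrightarrow}\in\mathrm{Bwd}(Q^*)$, the challenge succeeds with probability at most $e^{1-L}$.

Second, let $(\phi^*,Q^*)$ challenge $(\psi,Q')$, and write $\epsilon=\epsilon(Q^*,Q',\ell)$. If $\mathrm{dec}_\ell(Q^*\otimes F_\psi)\ge\epsilon$, the challenge fails with probability at most $e^{1-L}$.

Exclude all of these events by a union bound. Then $\phi^*$ survives, and every remaining $(\psi,Q')$ satisfies $\mathrm{dec}_\ell(Q^*\otimes F_\psi)<\epsilon$. In particular, $\epsilon>0$. By its minimality, there are filters $F,F'$ with
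$$\mathrm{dec}_\ell(Q^*\otimes F)\ge\epsilon-\tfrac1n,\qquad d\big(Q^*\otimes F,(Q'\otimes F')^{\leftrightarrow}\big)<\sqrt t.$$
By (2), replacing $Q^*$ with $P$ changes a decoding error by at most $1/n$, and changes this distance by at most $\sqrt t$. Lemma B.3 with $r=2\sqrt t$ gives $\epsilon\le\rho_\ell(16t)+2/n$. Therefore $\mathrm{dec}_\ell(P\otimes F_\psi)\le\rho_\ell(16t)+3/n$. The claim follows from (1) and $t\ge1/n$. ∎

### B.3 Proof of Theorem 3.2

**Upper bound.** We may assume $t\le1$, since otherwise $\rho_h(t)=1$. Write $\rho=\rho_h(t)\ge t$.

By the Bernstein and Chernoff inequalities, the probability $p$ and empirical frequency $\hat p$ of a fixed event satisfy $\hat p\le2p+2t$ and $p\le2\hat p+2t$, except with probability $2e^{-L}$. Apply this to the $H|\Phi|^2S^S$ events used in Step 4. With Lemma B.4, the total failure probability is at most $\delta$.

On the good event, every survivor $\phi$ has $e_h(\phi^*\mid\phi)\le19\rho$, and hence $\hat e_h(\phi^*\mid\phi)\le40\rho$. Since $\phi^*$ is a survivor, the selected $\psi$ has $\hat e_h(\psi\mid\phi^*)\le40\rho$. Thus $e_h(\psi\mid\phi^*)\le82\rho$.

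It follows that there are maps $g,g'$ such that both $g(\psi_h(x_h))=s_h$ and $g'(s_h)=\psi_h(x_h)$ hold, except with probability $101\rho$. When both hold, $\psi_h(x_h)$ lies in $I=\{j:g'(g(j))=j\}$. The map $g$ is injective on $I$, so $g|_I$ extends to the required permutation.

**Lower bound.** Now let $t=(\ln N)/n$ and $\rho=\rho_h(t)>0$.

*Step 1: a confusing filter.* For a filter $F$, let $J_h$ be the law of $(s_h,F_h(s_h))$, and put
$$o(F)=\sum_{a\ne b}\min\{J_h(a,b),J_h(b,a)\}.$$
We claim that some $F$ has $D(F)\le t$ and $o(F)\ge\rho/4$.

For $p,q\ge0$, we have $(p+q)/2\le\frac32\min(p,q)+(\sqrt p-\sqrt q)^2$. Summing over $a\ne b$ and using data processing, the filter attaining $\rho$ satisfies $\rho\le\frac32o(F)+2t$. This proves the claim if $\rho\ge4t$.

Otherwise, with probability $\lambda$, replace $s_h$ by an independent draw from its marginal, leaving the other steps unchanged. Then $J_h$ is symmetric, with off-diagonal mass $\lambda(1-\sum_u\Pr[s_h=u]^2)$. The hypothesis of (b) lets us choose $\lambda\le1$ so that this mass is $t$. Then $D(F)\le t$ and $o(F)=t>\rho/4$.

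*Step 2: the environments.* Let $m=\lfloor\log_2N\rfloor\ge(\ln N)/2$. The exogenous state is a pair $(j,i)$ that stays constant during the episode. The context $j$ equals $0$ with probability $1/2$, and is otherwise uniform on $[m]$. The tag $i$ is independent and uniform on a large set $[M]$.

An environment is specified by $\theta\in\{0,1\}^m$ and a table of framewise maps $f^1,\dots,f^M$. It emits
$$x_h=\begin{cases}(0,i,s_h,s_h)&j=0,\\(j,i,s_h,f_h^i(s_h))&j\ge1,\ \theta_j=0,\\(j,i,f^i_h(s_h),s_h)&j\ge1,\ \theta_j=1.\end{cases}$$
Both latent variables can be decoded from $x_h$. The true encoder depends only on $\theta$, so these encoders form a class of size $2^m\le N$.

Draw $\theta$ uniformly, and draw the table entries as independent copies of $F$. Consider the $n$ training videos together with one test video. Unless two tags coincide, they can be coupled exactly with an idealized experiment that draws a fresh $F$ for each video. Choose $M$ so that the collision probability is at most $\rho/1024$.

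*Step 3: fixing the labels.* Given a learner's output, let $\sigma_0$ be the best permutation in context $0$. It can be computed without knowing $\theta$ or the table. Let $\sigma$ be the best permutation overall, with error $E$, and let $X=\{a:\sigma_0^{-1}(a)\ne\sigma^{-1}(a)\}$.

When $s_h\in X$, at least one of the two permutations errs. Restricting to context $0$ gives $\frac12\Pr[s_h\in X]\le2E$. When $s_h\notin X$, they are right or wrong together. So the output relabeled by $\sigma_0$ predicts $s_h$ itself with error at most $5E$.

*Step 4: testing each context.* In the idealized experiment, flipping $\theta_j$ changes the law of one labeled video by squared Hellinger distance $D(F)/(2m)\le\min(\frac12,\frac1n)$. Since $1-a\ge4^{-a}$ on $[0,\frac12]$, the two laws $p,q$ of the training set satisfy $\sum\sqrt{pq}\ge1/4$. Hence $\sum\min(p,q)\ge\frac12(\sum\sqrt{pq})^2\ge1/32$.

For any fixed predictor of $s_h$, its two conditional errors in context $j$, under $\theta_j=0$ and $\theta_j=1$, sum to at least $o(F)$. Averaging over $\theta$ and summing over contexts, the expected prediction error is at least
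$$m\cdot\frac1{2m}\cdot\frac12\cdot\frac1{32}\cdot o(F)\ge\frac{\rho}{512}.$$
In the actual experiment it is therefore at least $\rho/1024$. By Step 3, some environment has $\mathbb E\,\mathrm{err}_h\ge\rho/5120$. ∎

### B.4 Structural Lemmas

**Lemma B.5.** *Suppose that $FP=P$.*

*(a) If $\Pr[F(s)\ne s]>0$, there is a filter $F^\infty$ that maps each $V_h$ into itself, with $D(F^\infty)=0$ and $\Pr[F^\infty(s)\ne s]>0$.*

*(b) If $P$ is not reducible, every map in the support of $F$ agrees on visited states with an automorphism.*

*Proof.* Every map in the support of $F$ sends the support $\Omega$ of $P$ into itself, and hence sends each $V_h$ into itself. Restrict these maps to visited states, and let $\Sigma$ be the finite semigroup that they generate.

Compositions of independent copies of $F$ form a Markov chain on $\Sigma$. The Cesàro averages of their laws converge. Let $F^\infty$ have the limiting law, extended by the identity on unvisited labels.

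The chain $(k,s)\mapsto(k,F(s))$ on $\Omega$ has the fully supported stationary law $P$. Thus $\Omega$ splits into closed communicating classes, each preserved by $\Sigma$. By the ergodic theorem for finite chains, $F^\infty$ sends each point to a draw from $P$ conditioned on that point's class.

Given the class, $s$ and $F^\infty(s)$ are therefore i.i.d., so $D(F^\infty)=0$. Under the hypothesis of (a), some class has at least two elements. This proves (a). The same description shows that
$$F^\infty(fP)=P\qquad\text{for every }f\in\Sigma.\tag{3}$$

For (b), we use the following fact. *If a random permutation of a finite set preserves a distribution, then so does every permutation in its support.* Indeed, the probability vector is an average of vectors with the same Euclidean norm as its own, so they all equal it by strict convexity.

This proves (b) if all maps in the support of $F$ are injective on visited states. Suppose that one is not. We show that $P$ is reducible.

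Choose $c\in\Sigma$ minimizing $\sum_h|c_h(V_h)|$. Then $c$ is not injective. Put $C_h=c_h(V_h)$. For any $f\in\Sigma$, the image of $c\circ f\circ c$ at step $h$ lies in $C_h$, and by minimality it equals $C_h$. Thus $c\circ f$ permutes each $C_h$.

Let $\pi$ be the restriction of $c\circ F^\infty$ to these sets. By (3), this random permutation preserves $cP$. By the fact above, so does every realization of $\pi$ and of $\pi^{-1}$. Define $G=F^\infty\circ\pi^{-1}$ on the sets $C_h$, and let $y=c(s)$. Then $c(G(y))=y$.

Conditionally on $F^\infty$, the pair $(k,\pi^{-1}(y))$ has law $cP$, so it is independent of $F^\infty$. Equation (3) now gives $(k,G(y))\sim P$. Hence $P$ is reducible. ∎

For a group $\Gamma$ of framewise permutations, define $\ell_\Gamma(s',s)=\mathbf 1\{s'\notin\Gamma s\}$.

**Lemma B.6.** *If $P$ is not reducible and has automorphism group $\Gamma$, then there is a $\kappa>0$ with $\rho_{\ell_\Gamma}(t)\le t/\kappa$ for all $t$.*

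*Proof.* Call a framewise map *bad* if it does not agree on visited states with an element of $\Gamma$. Let $D_\times(F)$ be the part of the sum defining $D(F)$ that runs over triples with $z\notin\Gamma s$. This set of triples is invariant under swapping $s$ and $z$, and only bad maps give it mass.

Suppose that $F$ is bad with probability $\lambda$, and let $F_0$ be $F$ conditioned on being bad. Then
$$\mathbb E\,\ell_\Gamma(F(s),s)\le\lambda,\qquad D(F)\ge D_\times(F)=\lambda D_\times(F_0).$$
By compactness, it suffices to show that $D_\times(F_0)>0$ for every $F_0$ supported on bad maps.

If $D_\times(F_0)=0$, then for each $k$, the probability flows between any two $\Gamma$-orbits balance. Thus $F_0P$ and $P$ give the same mass to each pair of an agent and an orbit. For fixed $k$, the law $P$ is uniform within each orbit. Therefore $\sigma\circ F_0$ preserves $P$ when $\sigma$ is independent and uniform on $\Gamma$. Its support contains a bad map, contradicting Lemma B.5(b). ∎

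### B.5 Main Proof of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Statement 2 implies statement 3 by Lemma B.6, since $\ell_h\le\ell_\Gamma$ when $\Gamma$ is trivial. Statement 3 implies statement 1 by Theorem 3.2(a) with $\delta=1/n$.

Suppose that statement 2 fails. Take $F$ to be a nontrivial automorphism, or to be $G\circ c$ from a reduction. In either case, $FP=P$ and $\Pr[F(s)\ne s]>0$. Lemma B.5(a) gives a step $h$ with $\rho_h(0)>0$ and $|V_h|\ge2$. By Theorem 3.2(b), $R_h(P,2,n)\ge\rho_h(0)/5120$ for all large $n$. ∎

*Proof of Corollary 3.3.* Composing successive reductions gives a filter $G$ with $(k,y,s)\sim(k,y,G(y))$.

The process $y$ is Markov given $k$. Indeed, the law of $y_{h+1}$ given $(k,s_{1:h})$ depends only on $(k,s_h)$, and the law of $s_h$ given $(k,y_{1:h})$ is that of $G_h(y_h)$. Also, for every encoder $\psi$, the triple $(k,y,\psi(x))$ has law $(cP)\otimes(F_\psi\circ G)$. Apart from realizability, these two properties are all that Lemma B.4 uses.

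Run Steps 1–3 with the class $\{f\circ\phi:f\text{ framewise},\ \phi\in\Phi\}$. It contains $c\circ\phi^*$ and has at most $S^{SH}|\Phi|$ members. Let $\mathcal L$ contain $\ell_{\Gamma'}$ for every group $\Gamma'$ of framewise permutations, and return any survivor. Lemmas B.4 and B.6, applied to $cP$, bound its decoding error by $(16/\kappa+3)L/n$. ∎

### B.6 Lemmas on Policy Diversity

Fix a filter $F$, and write $z=F(s)$ and $D=D(F)$. For a function $Y$ on $[K]\times[S]^H$, define the seminorm
$$\|Y\|_F=\big(\mathbb E\,(Y(k,s)-Y(k,z))^2\big)^{1/2}.$$

**Lemma B.7.** *Let $Y$ take values in $[0,1]$. Let $M$ be its conditional expectation given any subset of the coordinates $k,s_1,\dots,s_H$, with arbitrary values in $[0,1]$ where the conditioning event has probability zero. Then $\|M\|_F\le\|Y\|_F+3\sqrt D$.*

*Proof.* Let $J=P\otimes F$ and $\Delta=M(k,s)-M(k,z)$. Define
$$X=(Y(k,s)-M(k,s))\Delta,\qquad X'=-(Y(k,z)-M(k,z))\Delta.$$
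Given $F$, the quantity $\Delta$ depends only on the conditioning coordinates, so $\mathbb EX=0$.

The function $X'$ is $X$ with $s$ and $z$ swapped, and $|X|,|X'|\le|\Delta|$. Factor $J-J^{\leftrightarrow}$ as $(\sqrt J-\sqrt{J^{\leftrightarrow}})(\sqrt J+\sqrt{J^{\leftrightarrow}})$. By Cauchy–Schwarz,
$$|\mathbb EX'|=\Big|\sum X\,(J-J^{\leftrightarrow})\Big|\le2\sqrt{2D}\,\|M\|_F.$$
Since $\Delta^2=(Y(k,s)-Y(k,z))\Delta-X-X'$, we conclude that $\|M\|_F^2\le(\|Y\|_F+2\sqrt{2D})\|M\|_F$. ∎

From now on there are two agents, with state transition kernels $p_h^A$ and $p_h^B$. Let $q_h=\Pr[k=A\mid s_h]$ and $q_h'=\Pr[k=A\mid s_h,s_{h+1}]$. Taking $Y=\mathbf 1\{k=A\}$ gives
$$\|q_h\|_F,\ \|q'_h\|_F\le3\sqrt D.\tag{4}$$

**CRAFT's assumptions.** Suppose that the start state is fixed and that $q_h'\in[\eta,1-\eta]$ on all possible transitions. Suppose also that distinct transitions from a common state have log-odds differing by at least $\alpha$, where $\alpha\le1$. Set $q'_h=0$ on impossible transitions. If $z\ne s$, then at the first transition where they differ, $q'_h$ changes by at least $\alpha\eta/2$. By (4), $\Pr[z\ne s]\le36HD/(\alpha\eta)^2$, as claimed in Section 4.

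**Lemma B.8.** *Suppose that $q_h\in[\eta,1-\eta]$ at every visited state where $p_h^A$ and $p_h^B$ differ. Then there is a function $w_h(s_h,s_{h+1})\in[0,1]$ that equals $p_h^A/(p_h^A+p_h^B)$ on every transition of positive probability, and satisfies $\|w_h\|_F\le6\sqrt D/\eta$.*

*Proof.* Drop the subscripts and define
$$b=q'(1-q)+(1-q')q,\qquad w=\frac12+\frac{q'-q}{2\max(b,\eta)}.$$
Where the kernels agree, $q'=q$ and $w=1/2$. Where they differ, $b\ge\eta$, so $w=q'(1-q)/b$. By Bayes' rule, this equals $p^A/(p^A+p^B)$.

We have $|q'-q|\le b$, and $b$ is 1-Lipschitz in each of $q,q'$. Hence $w\in[0,1]$, and $w$ is $(1/\eta)$-Lipschitz in each of $q,q'$. Now apply (4). ∎

### B.7 Proof of Theorem 4.1

Let $\bar R$ be the entrywise minimum of the two base kernels, and let $R$ be the entrywise minimum of the two actual kernels. Because waiting is shared, $I-R=\mathrm{diag}(1/m_u)(I-\bar R)$.

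The matrix $\bar R$ describes a chain that is killed with probability $\alpha$ on each step taken from $v$. Its expected lifetime is at most $T/\alpha$. Thus the vector
$$\tau:=\sum_{j\ge0}R^j\mathbf 1=(I-\bar R)^{-1}m$$
has entries at most $\tau^*:=2T/\alpha$.

*The entries of $\tau$ are separated.* For states $a\ne b$, let $\xi$ be row $a$ minus row $b$ of $(I-\bar R)^{-1}$. Then $\tau(a)-\tau(b)=\xi m$, and
$$2=\|\xi(I-\bar R)\|_1\le2\|\xi\|_1.$$
So some coordinate has $|\xi_u|\ge1/S$. Put $\gamma=\beta\zeta/(2S^3)$. Conditioning on all coordinates of $m$ except $m_u$ gives $\Pr[|\xi m|\le2\gamma]\le4\gamma S/\zeta$. By a union bound over at most $S^2/2$ pairs, all entries of $\tau$ are more than $2\gamma$ apart with probability at least $1-\beta$. Assume that this holds.

*A window of length $W$ suffices.* Since $R^j\mathbf 1$ is nonincreasing in $j$, we have $jR^j\mathbf 1\le\tau$. Thus $R^j\mathbf 1\le\frac12\mathbf 1$ for $j=\lceil2\tau^*\rceil$. By the choice of $W$, the vector $\tau_W=\sum_{j<W}R^j\mathbf 1$ satisfies
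$$0\le\tau-\tau_W=R^W\tau\le\gamma\mathbf 1.$$
Its entries are therefore at least $\gamma$ apart.

*Nearly reversible filters nearly preserve $\tau_W$.* Using Lemma B.8, define
$$r_i=\begin{cases}\min\{1,(1-w_i)/w_i\}&k=A,\\ \min\{1,w_i/(1-w_i)\}&k=B,\end{cases}
\qquad Y=\frac1W\sum_{j=0}^{W-1}\prod_{i=h}^{h+j-1}r_i,$$
where division by zero gives $+\infty$. Each $r_i$ lies in $[0,1]$ and is 4-Lipschitz in $w_i$. Hence $\|Y\|_F\le24(W-1)\sqrt D/\eta$.

For either agent, multiplying its transition probability by $r_i$ gives the corresponding entry of $R$. So $M=\tau_W(s_h)/W$ is a version of $\mathbb E[Y\mid k,s_h]$. By Lemma B.7,
$$\frac{\gamma^2}{W^2}\Pr[z_h\ne s_h]\le\|M\|_F^2\le\frac{576W^2D}{\eta^2}.$$
Substituting the value of $\gamma$ proves the theorem. ∎

### B.8 Proof of Theorem 4.2

**Necessity.** Suppose that $Z$ misses $U\cup\{u\}$ for some pocket. Every path that meets $U$ enters from $u$ and stays in $U$ until it reaches $v$. Given that it enters $U$, its segment inside $U$ has a law that depends on neither the agent nor the rest of the path.

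Let $c$ merge the vertices of $U$ within each layer. Let $G$ draw an independent segment from that law and substitute it for the merged vertices. This is a reduction, so $P$ is not learnable by Theorem 3.1.

**Sufficiency.** The following properties hold outside a null set of parameters.

1. For distinct vertices $a,a'$ in one layer and any set $C$ in the next, agent $A$'s probabilities of moving into $C$ from $a$ and from $a'$ are equal only if both are $0$ or both are $1$.
2. The same holds for agent $A$'s backward probabilities $\Pr[s_{h-1}\in C\mid k=A,s_h=a]$.
3. The values of $p^A/(p^A+p^B)$ on the outgoing edges of vertices in $Z$ differ from one another and from $1/2$.

Properties 1 and 3 can fail only on the zero sets of finitely many nonzero polynomials. For property 2, note that the forward kernels parametrize the fully supported Markov laws on the graph. So do the backward kernels together with the final marginal. The change of coordinates is smooth with a smooth inverse, so it preserves null sets, and the argument for property 1 applies.

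Assume these properties, and suppose that $P$ is not learnable. The proof of Theorem 3.1 supplies a filter $F$ that maps each $V_h$ into itself, has $D(F)=0$, and moves some visited state.

Within each layer, join $a$ to $b$ if $\Pr[s_h=a,F_h(s_h)=b]>0$. This relation is symmetric because $D(F)=0$. Call its connected components *cells*, and call a cell *large* if it has at least two vertices. Some cell is large. The start vertex is a singleton cell, and we treat the sink as one too.

The indicator of a cell has seminorm zero. By Lemma B.7, agent $A$'s forward and backward probabilities of that cell are constant on each cell of the adjacent layers. By properties 1 and 2, on a large cell these probabilities must be $0$ or $1$. Thus all successors of a large cell lie in a single cell, and so do all of its predecessors.

Starting from a large cell, follow predecessor cells until reaching a singleton $\{u\}$, and follow successor cells until reaching a singleton $\{v\}$. The union $U$ of the intervening large cells forms a pocket.

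Finally, $D(F)=0$ implies that $F(s)$ is almost surely a path of the graph. Both agents visit every vertex, so Lemma B.8 applies with some $\eta>0$ and gives $\|w_h\|_F=0$. By property 3, $F$ almost surely fixes both endpoints of every outgoing edge of a vertex in $Z$. These endpoints are therefore singleton cells.

Every vertex of $U$ lies in a large cell, and $u$ has an edge into one. Hence $Z$ misses $U\cup\{u\}$, contrary to the hypothesis. ∎
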